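\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bc}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hh}{\mathcal{H}}
\allowdisplaybreaks

\title{On the Mean Field Interactions that Convexity Can Compensate\\ in Underactuated Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this article, we determine which mean field interactions in the state equation of a mean field game (MFG) can be compensated by convexity of the running cost, whatever their Lipschitz constant and on all time horizons. The players form finitely many populations and control a linear, time-invariant, controllable system in $\br^n$. The distribution enters the drift and the possibly degenerate diffusion nonlinearly, through the laws of a nested family of linear outputs. We prove that compensation is possible if and only if each interaction can be almost decoupled, with internal stability, from the output that it reads. This is a finite algebraic condition, and it replaces the full rank condition on the control used in earlier work. When it holds, we construct weights such that every running cost which is strongly displacement monotone and comparable to these weights gives a unique equilibrium, with a stability constant independent of the horizon. Common noise and non-monotone terminal costs are allowed. When it fails, there is a fixed interaction strength at which, for every choice of weights, some linear-quadratic game with at most $2n$ populations has infinitely many equilibria. The main step is a converse small gain theorem for uniqueness.\\

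\noindent\textbf{Keywords:} Mean field games; Distribution-dependent dynamics; Underactuated systems; Displacement monotonicity; Small mean field effect; Almost disturbance decoupling; Non-uniqueness.\\

\noindent\textbf{Mathematics Subject Classification (2020):} 49N80; 91A16; 93E20; 93B36.
\end{abstract}

\section{Introduction}

Mean field games (MFGs) were introduced by Lasry--Lions \cite{LL} and by Huang--Malham\'e--Caines \cite{HMC}. On a long horizon, an equilibrium is unique only under some structural or smallness assumption. For the general theory, we refer to Carmona--Delarue \cite{CD}. For displacement monotonicity and related conditions, we refer to Ahuja--Ren--Yang \cite{ARY}, Gangbo--M\'esz\'aros--Mou--Zhang \cite{GMMZ}, Graber--M\'esz\'aros \cite{GM} and Jackson--Tangpi \cite{JT}. For linear-quadratic games in which the mean enters the dynamics, we refer to Bensoussan--Sung--Yam--Yung \cite{BSYY} and Huang--Zhou \cite{HZ}. For examples of non-uniqueness, see also Bardi--Fischer \cite{BF}.

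Monotonicity of the costs does not by itself control an interaction in the state equation. Accordingly, the global theorems of Bensoussan--Huang--Tang--Yam \cite[Section 3]{BHTY} for linear dynamics assume that the drift and the diffusion do not depend on the distribution. In \cite[Section 5]{BHTY}, however, they show that strong convexity of the running cost can compensate a distribution-dependent drift $b$, provided that
\begin{equation}\label{fullrank}
(D_vb)(D_vb)^\top\ge\lambda_bI_n,\qquad\lambda_b>0.
\end{equation}
This condition lets one solve the optimality condition for the adjoint process, which gives their cone property. The approach is extended to distribution-dependent diffusions in \cite{BHTY2}. Condition \eqref{fullrank} asks for at least as many controls as states, so it excludes even players who control their acceleration. We ask what should replace it.

We work with $N\ge1$ populations, indexed by $a$. The filtration is generated by an initial $\sigma$-field $\mathscr F_0$ and an independent Brownian motion $W=(W^0,W^1)$, where $W^0$ is a common noise and may be absent. We fix matrices $A\in\br^{n\times n}$, $B\in\br^{n\times d}$ and pairs $(E_i,C_i)\in\br^{n\times k_i}\times\br^{l_i\times n}$, $1\le i\le r$, which we call \emph{channels}. Channel $i$ reads the law of the output $C_ix$ and acts along the range of $E_i$. For square-integrable $\mathscr F_0$-measurable initial states $\xi^a$, the game is
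\begin{equation}\label{MFG}
\left\{\begin{aligned}
&v^a\ \text{minimizes}\ \ \e\left[\int_0^Tf^a(t,X^a_t,v^a_t,m_t)dt+g^a(X^a_T,m_T)\right]\ \ \text{for the fixed flow }m,\\
&dX^a_t=\Big[AX^a_t+Bv^a_t+\sum_{i=1}^rE_i\varphi^a_i(t,C_im_t)\Big]dt+\Big[\sigma^a(t)+\sum_{i=1}^rE_i\psi^a_i(t,C_im_t)\Big]dW_t,\\
&X^a_0=\xi^a,\qquad m_t=\big(\mathcal L(X^a_t\,|\,W^0)\big)_{1\le a\le N},
\end{aligned}\right.
\end{equation}
where $C_im$ is the family of image measures under $C_i$. We call the channels \emph{compensable} if, for every Lipschitz constant of the interactions $(\varphi_i,\psi_i)$, there is a quadratic form such that all monotone running costs comparable to it give a unique equilibrium, for all $T$ and $N$; see Definition~\ref{def:comp}.

Our main result is Theorem~\ref{thm:main}. If $(A,B)$ is controllable and the outputs are nested, which is no restriction for one channel, then the channels are compensable if and only if, for each $i$, the equation
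\begin{equation*}
\begin{pmatrix}sI-A&-B\\ C_i&0\end{pmatrix}Y=\begin{pmatrix}E_i\\0\end{pmatrix}
\end{equation*}
is solvable at every imaginary $s$ and has a rational solution without poles in $\re s>0$. For an unrestricted interaction this is exactly \eqref{fullrank}. For a chain of integrators in which each level reads the law of an initial segment of the chain, it says that no level reads beyond itself. For an interaction that reads one output and acts in all directions, it says that the output is right invertible and minimum phase.

The algebraic condition itself is not new. It is the solvability condition for almost disturbance decoupling with internal stability, studied by Willems \cite{Wi}, Weiland--Willems \cite{WW} and Scherer \cite{Sch}. To prove that it is sufficient, we replace the cone property by a comparison with an arbitrary trajectory of the perturbed system, in the manner of C\'ea's lemma, and we weight the outputs hierarchically.

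Necessity is harder, for two reasons. First, all weights must be excluded at once, however degenerate they are. Second, a large response of the players to the mean field does not by itself produce a second equilibrium, since a purely causal feedback loop is uniquely solvable at any gain. In Theorem~\ref{thm:converse} we show that, for two populations, uniqueness on all horizons which survives small changes of the costs still forces a small gain inequality, with a constant depending only on $n$. The proof combines a harmonic function argument with the reflection symmetry of the Hamiltonian spectrum. Unstable zeros are not detected by this inequality. They produce multiple equilibria through an initial layer, which we treat separately.

The scope of the result is as follows. The dynamics are linear in the player's own state and control, and the diffusion depends on neither, so our theorems do not contain those of \cite{BHTY,BHTY2}. The general counterexamples use time-dependent interactions and up to $2n$ populations; two are enough when there is no unstable zero. For a single population the sufficiency holds in full, but we prove necessity only for unrestricted interactions and isotropic weights (Theorem~\ref{thm:one}).

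Section~\ref{sec:dec} studies the decoupling condition. Section~\ref{sec:wp} proves global well-posedness under it, and Section~\ref{sec:nec} proves its necessity. Section~\ref{sec:ex} works out particular structures.

\subsection{Notations}

Quantities without the index $a$ are stacked over the populations. For instance, $z=(x,v)=(x^a,v^a)_a$ and $Df(t,z,m)=(D_{(x,v)}f^a(t,x^a,v^a,m))_a$. The matrices $A,B,C_i,E_i$ and all weights act on each population separately. We set $W_2(m,m')^2:=\sum_aW_2(m^a,m'^a)^2$, and $\bar m$ is the vector of means of $m$. Diffusion coefficients carry the Frobenius norm and other matrices the operator norm. For $M>0$ we put $|z|_M^2:=z^\top Mz$. We write $\|\cdot\|_2$ for the $L^2$-norm of a random variable, and for a process we put
\[
\|Z\|^2:=\e\int_0^T|Z_t|^2dt,\qquad\|Z\|_M^2:=\e\int_0^T|Z_t|_M^2dt.
\]
The Hilbert space of progressively measurable controls with $\|v\|<\infty$ is $\hh$. Differences are written $\delta Z:=Z'-Z$. A rational matrix is called \emph{stable} if it vanishes at infinity and has no pole in $\re s\ge0$.

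\section{A Decoupling Condition for Linear Systems}\label{sec:dec}

In this section $(A,B)$ is controllable and $(E,C)$ is one channel. Consider the equation
\begin{equation}\label{pencil}
\Sigma(s)Y=\begin{pmatrix}E\\0\end{pmatrix},\qquad\Sigma(s):=\begin{pmatrix}sI-A&-B\\ C&0\end{pmatrix}.
\end{equation}

\begin{condition}[\bf Almost decoupling]\label{cond:D}
Equation \eqref{pencil} has
\begin{enumerate}
\item[(i)] a solution at each point $s$ of the imaginary axis;
\item[(ii)] a rational solution $Y(s)$ without poles in $\re s>0$.
\end{enumerate}
\end{condition}

The condition can be read from the Smith form. Choose unimodular polynomial matrices $\mathcal U,\mathcal V$ such that $\mathcal U\Sigma\mathcal V$ is diagonal, with nonzero entries $\chi_1,\dots,\chi_q$. The roots of the $\chi_j$ are the \emph{zeros} of $(A,B,C)$, and those with $\re s>0$ are called \emph{unstable}. Let $y_j$ be the $j$-th row of $\mathcal U\binom E0$. Then \eqref{pencil} is solvable at $s$ if and only if $y_j(s)=0$ whenever $j>q$ or $\chi_j(s)=0$. Hence (i) forces $y_j\equiv0$ for $j>q$. Given (i), part (ii) says that no $y_j/\chi_j$ has a pole in $\re s>0$. In particular, (ii) follows from (i) when there is no unstable zero.

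\begin{remark}
Equation \eqref{pencil} has no solution at $s$ exactly when there are vectors $\zeta,c$ with $\zeta^*(sI-A)=c^*C$, $\zeta^*B=0$ and $\zeta^*E\ne0$. By the Hautus test, this happens for some $\re s\ge0$ if and only if $(A+E\Delta C,B)$ fails to be stabilizable for some complex matrix $\Delta$. So, unless some $\chi_j$ has a multiple unstable root, Condition~\ref{cond:D} means that no linear feedback through the channel can destroy stabilizability.
\end{remark}

The next lemma is a version of the decoupling theorems in \cite{Sch,WW}. We prove the form that we need.

\begin{lemma}\label{lem:lift}
Under Condition~\ref{cond:D}, for each $\varepsilon>0$ there is a constant $c(\varepsilon)$, independent of $T$ and $N$, with the following property. For every progressively measurable $\eta=(\eta^b,\eta^\sigma)$ with $\|\eta\|<\infty$, there is $\widehat v\in\hh$ such that the solution of
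\[
d\widehat X_t=(A\widehat X_t+B\widehat v_t+E\eta^b_t)dt+E\eta^\sigma_tdW_t,\qquad\widehat X_0=0,
\]
satisfies $\|C\widehat X\|\le\varepsilon\|\eta\|$ and $\|(\widehat X,\widehat v)\|+\|\widehat X_T\|_2\le c(\varepsilon)\|\eta\|$.
\end{lemma}

\begin{proof}
Let $Y_0=\binom{U_0}{V_0}$ be as in (ii). Averaging $Y_0(s)$ with $\overline{Y_0(\bar s)}$, we may assume that it has real coefficients. Let $\ii\omega_j$ be its imaginary poles. By (i), choose solutions $\binom{U^j}{V^j}$ of \eqref{pencil} at these points, compatibly with complex conjugation. Choose $K_0$ such that $A+BK_0$ is Hurwitz. By interpolation, there is a real stable matrix $J$ with $J(\ii\omega_j)=V^j-K_0U^j$. Put
\[
U_1:=(sI-A-BK_0)^{-1}(E+BJ),\qquad V_1:=K_0U_1+J.
\]
These matrices are stable, they satisfy $(sI-A)U_1-BV_1=E$, and $CU_1(\ii\omega_j)=CU^j=0$. For $\rho>0$ and a large fixed integer $k$, define
\[
\phi_\rho(s):=\frac1{(1+\rho s)^k}\prod_j\Big(\frac{s-\ii\omega_j}{s-\ii\omega_j+\rho}\Big)^k,\qquad\binom UV:=\phi_\rho\binom{U_0}{V_0}+(1-\phi_\rho)\binom{U_1}{V_1}.
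\]
Then $U,V$ are real and stable, $(sI-A)U-BV=E$, and $CU=(1-\phi_\rho)CU_1$. On the imaginary axis $|\phi_\rho|\le1$, and $\phi_\rho\to1$ as $\rho\to0$, locally uniformly away from the points $\ii\omega_j$. Since $CU_1$ vanishes at these points and is $O(1/|s|)$, we have $CU\to0$ both uniformly and in $L^2$ on the axis.

Let $\mathsf u,\mathsf v$ be the inverse Laplace transforms of $U,V$. They decay exponentially and satisfy $\dot{\mathsf u}=A\mathsf u+B\mathsf v$, $\mathsf u(0)=E$. Therefore
\[
\binom{\widehat X_t}{\widehat v_t}:=\int_0^t\binom{\mathsf u}{\mathsf v}(t-\tau)\,\big(\eta^b_\tau d\tau+\eta^\sigma_\tau dW_\tau\big)
\]
solves the state equation. Plancherel's theorem and the It\^o isometry give
\[
\|C\widehat X\|\le\Big(\sup_\omega|CU(\ii\omega)|+\|C\mathsf u\|_{L^2(0,\infty)}\Big)\|\eta\|,
\]
which is at most $\varepsilon\|\eta\|$ for small $\rho$. The same estimate bounds $\|(\widehat X,\widehat v)\|$, and $\|\widehat X_T\|_2\le2\|\mathsf u\|_{L^2(0,\infty)}\|\eta\|$.
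\end{proof}

When only part (ii) fails, the output obeys a constraint that no control can remove.

\begin{lemma}\label{lem:obs}
Suppose that Condition~\ref{cond:D}(i) holds and (ii) fails. Then there are $s_0$ with $\re s_0>0$, a complex vector $e$ and a vector polynomial $\pi$ such that
\begin{equation}\label{obs}
\int_0^\infty\exp(-s_0t)\,\pi(t)^\top Cx(t)\,dt=\int_0^\infty\exp(-s_0t)\,u(t)\,dt
\end{equation}
for all integrable complex functions $x,v,u$ with $\dot x=Ax+Bv+Eeu$ and $x(0)=0$.
\end{lemma}

\begin{proof}
For some $j\le q$ and some $s_0$ with $\re s_0>0$, the order $\nu\ge0$ to which $y_j$ vanishes at $s_0$ is smaller than that of $\chi_j$. Choose $e$ such that $y_j(s)e=(s-s_0)^\nu+O((s-s_0)^{\nu+1})$, and write the $j$-th row of $\mathcal U$ as $(\zeta^\top,-c^\top)$. The Laplace transforms $\tilde x,\tilde v,\tilde u$ satisfy $\Sigma\binom{\tilde x}{\tilde v}=\binom{Ee\tilde u}{C\tilde x}$. Multiplying by this row, we see that $y_je\,\tilde u-c^\top C\tilde x$ is the product of $\chi_j$ and a holomorphic function. Its Taylor coefficient of order $\nu$ at $s_0$ therefore vanishes:
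\[
\tilde u(s_0)=\frac1{\nu!}\,\frac{d^\nu}{ds^\nu}\big(c^\top C\tilde x\big)(s_0).
\]
This is \eqref{obs}.
\end{proof}

\section{Global Solvability of MFG}\label{sec:wp}

\subsection{Maximum principle}

We use the following assumptions, in which $L>0$ is arbitrary.

\textbf{(A1)} The pair $(A,B)$ is controllable, and the outputs are nested: $\ker C_1\supseteq\dots\supseteq\ker C_r$.

\textbf{(A2)} The function $\sigma$ is bounded and measurable. Each $\Phi_i:=(\varphi_i,\psi_i)$ is measurable, is bounded in $t$ for fixed $\mu$, and satisfies $|\Phi_i(t,\mu')-\Phi_i(t,\mu)|\le LW_2(\mu,\mu')$.

\textbf{(A3)} The costs $f^a,g^a$ are measurable, have quadratic growth and are differentiable in $(x,v)$. The gradient $Df(t,0,m)$ is bounded in $t$ for fixed $m$, and
\[
|Dg(x',m')-Dg(x,m)|\le L\big(|x'-x|+W_2(m,m')\big).
\]

The terminal cost need be neither convex nor monotone. A \emph{weight} is a matrix $M=\operatorname{diag}(Q,R)$, where $Q\in\br^{n\times n}$ and $R\in\br^{d\times d}$ are symmetric and positive definite.

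\begin{condition}[\bf Weighted displacement monotonicity]\label{cond:M}
Given a weight $M$ and $K\ge1$, the running cost satisfies
\[
|Df(t,z',m')-Df(t,z,m)|_{M^{-1}}\le K\big(|z'-z|_M+W_2(Q^{1/2}m,Q^{1/2}m')\big).
\]
Moreover, for all square-integrable $Z=(X,V)$ and $Z'=(X',V')$, with $m^a=\mathcal L(X^a)$ and $m'^a=\mathcal L(X'^a)$,
\begin{equation}\label{mono}
\e\big[(Df(t,Z',m')-Df(t,Z,m))^\top(Z'-Z)\big]\ge K^{-1}\,\e|Z'-Z|_M^2.
\end{equation}
\end{condition}

\begin{remark}\label{rk:M}
The cost may be non-separable and, for large $K$, far from quadratic. The condition also holds with $K=2$ for $f^a=\frac12|z^a|_M^2+f_0^a$, where $f_0$ is any cost whose gradient is $L$-Lipschitz in $(z,m)$, as soon as $M\ge4LI$.
\end{remark}

Condition~\ref{cond:M} only involves joint laws, so it may be applied conditionally on $W^0$. Hence, for two state-control processes $Z,Z'$, with the gradients evaluated along each process and its own conditional laws,
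\begin{equation}\label{lifted}
\e\int_0^T(\delta Df)^\top\delta Z\,dt\ge\frac1K\|\delta Z\|_M^2,\qquad\|\delta Df\|_{M^{-1}}\le2K\|\delta Z\|_M,\qquad\|\delta Dg\|_2\le2L\|\delta X_T\|_2.
\end{equation}
For $w\in\hh$, let $Z^w:=(X^w,w)$, where $\dot X^w=AX^w+Bw$ and $X^w_0=0$. Differentiating $|X^w_t|^2$ gives
\begin{equation}\label{trace}
\|X^w_T\|_2^2\le c_0\|Z^w\|^2,\qquad c_0:=1+2|A|+|B|.
\end{equation}
In the rest of this section, the weight satisfies
\begin{equation}\label{lam}
M\ge\lambda I\quad\text{with}\quad\lambda\ge8c_0KL.
\end{equation}
We state the maximum principle in variational form.

\begin{lemma}\label{lem:MP}
Assume (A2), (A3), Condition~\ref{cond:M} and \eqref{lam}. Let $Z=(X,v)$ and $m$ satisfy the last two lines of \eqref{MFG}. Then $v$ is an equilibrium if and only if
\begin{equation}\label{FOC}
\e\left[\int_0^TDf(t,Z_t,m_t)^\top Z^w_t\,dt+Dg(X_T,m_T)^\top X^w_T\right]=0\qquad\text{for all }w\in\hh.
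\end{equation}
\end{lemma}

\begin{proof}
For fixed $m$, the left side is the derivative in the direction $w$ of the sum of the $N$ costs. It suffices to show that this sum is convex in $v$.

Apply \eqref{mono} to variables that equal given points $z$ and $z'$ on an event of probability $\varepsilon$, and that coincide, with given state laws $\mu$, on its complement. Divide by $\varepsilon$ and let $\varepsilon\to0$. This gives
\[
(Df(t,z',\mu)-Df(t,z,\mu))^\top(z'-z)\ge K^{-1}|z'-z|_M^2.
\]
So, when $v$ is replaced by $v+w$ and $m$ is kept fixed, the left side of \eqref{FOC} increases by at least $K^{-1}\|Z^w\|_M^2-L\|X_T^w\|_2^2$. This is nonnegative by \eqref{trace} and \eqref{lam}.
\end{proof}

\subsection{Well-posedness of MFG \eqref{MFG}}

We first freeze the interactions in the dynamics, but not those in the costs. For square-integrable progressively measurable inputs $\eta_i=(\eta_i^b,\eta_i^\sigma)$, consider
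\begin{equation}\label{frozen}
dX_t=\Big[AX_t+Bv_t+\sum_iE_i\eta^b_{i,t}\Big]dt+\Big[\sigma(t)+\sum_iE_i\eta^\sigma_{i,t}\Big]dW_t,\qquad X_0=\xi.
\end{equation}
We use the norm $[Z]:=\|Z\|_M+\sqrt\lambda\,\|X_T\|_2$.

\begin{lemma}\label{lem:cea}
Under the assumptions of Lemma~\ref{lem:MP}, for each $(\xi,\eta)$ there is a unique $Z=(X,v)$ satisfying \eqref{frozen} and \eqref{FOC}, with $m$ the conditional laws of $X$. If $Z'$ corresponds to $(\xi',\eta')$, then
\begin{equation}\label{cea}
\|\delta Z\|_M\le5K^2\,[\widehat Z]
\end{equation}
for \emph{every} solution $\widehat Z=(\widehat X,\widehat v)$ of \eqref{frozen} with $\widehat v\in\hh$ and with $(\xi,\eta,\sigma)$ replaced by $(\delta\xi,\delta\eta,0)$.
\end{lemma}

\begin{proof}
As a function of $v$, the left side of \eqref{FOC} defines a Lipschitz operator on $\hh$. By \eqref{lifted}--\eqref{lam}, it is strongly monotone with constant $3\lambda/(4K)$. It therefore has exactly one zero.

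We have $\delta Z-\widehat Z=Z^w$ with $w=\delta v-\widehat v$. Put $\mathsf a:=\|\delta Z\|_M$ and $\mathsf b:=[\widehat Z]$. By \eqref{trace}, both $\|X^w_T\|_2$ and $\|\delta X_T\|_2$ are at most $\sqrt{c_0/\lambda}\,(\mathsf a+\mathsf b)$. Subtract the two identities \eqref{FOC} for this $w$ and use \eqref{lifted}:
\[
\frac{\mathsf a^2}K\le\e\int_0^T(\delta Df)^\top\widehat Z\,dt-\e\big[(\delta Dg)^\top X^w_T\big]\le2K\mathsf a\mathsf b+\frac{(\mathsf a+\mathsf b)^2}{4K}.
\]
Thus $\mathsf a^2\le4K^2\mathsf a\mathsf b+\mathsf b^2$, which implies \eqref{cea}.
\end{proof}

\begin{theorem}\label{thm:suff}
Assume (A1), and let every channel satisfy Condition~\ref{cond:D}. Fix $K\ge1$ and $L>0$. Take
\begin{equation}\label{weights}
Q=\lambda\Big(I+\sum_{i=1}^r\lambda_iC_i^\top C_i\Big),\qquad R=\lambda I,\qquad\lambda\ge8c_0KL,
\end{equation}
where $\lambda_{r+1}:=1$ and each of the ratios $\lambda_1/\lambda_2,\dots,\lambda_r/\lambda_{r+1}$ exceeds a threshold that depends only on $A,B,K,L$, the channels and the preceding ratios. Then, for all $T$, $N$, $\xi$ and all data satisfying (A2), (A3) and Condition~\ref{cond:M}, MFG \eqref{MFG} has a unique equilibrium. Moreover, the equilibria for two initial states satisfy
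\begin{equation}\label{stab}
\sup_{0\le t\le T}\e|\delta X_t|^2+\e\int_0^T\big(|\delta X_t|^2+|\delta v_t|^2\big)dt\le c\,\e|\delta\xi|^2,
\end{equation}
with $c$ independent of $T$ and $N$.
\end{theorem}

\begin{proof}
We take $\lambda_1\ge\dots\ge\lambda_{r+1}$. Let $\widehat Z^i$ be given by Lemma~\ref{lem:lift} for channel $i$, the input $\delta\eta_i$ and a tolerance $\varepsilon_i$. By (A1), $|C_jx|$ is bounded by a multiple of $|C_ix|$ when $j\le i$. For $j>i$ we bound it by a multiple of $|x|$. Hence, with $c_1$ depending only on the channels,
\[
[\widehat Z^i]\le c_1\sqrt\lambda\,\Big(\varepsilon_i\sqrt{\lambda_1}+c(\varepsilon_i)\sqrt{\lambda_{i+1}}\Big)\|\delta\eta_i\|.
\]
Put $\beta:=(10K^2L\sqrt r)^{-1}$. For $i=1,\dots,r$ in turn, we set
\[
\varepsilon_i:=\frac\beta{2c_1}\sqrt{\frac{\lambda_i}{\lambda_1}}\qquad\text{and require}\qquad\frac{\lambda_i}{\lambda_{i+1}}\ge1\vee\Big(\frac{2c_1c(\varepsilon_i)}\beta\Big)^2.
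\]
The choice is not circular, because $\varepsilon_i$ only involves the preceding ratios. It gives $[\widehat Z^i]\le\beta\sqrt{\lambda\lambda_i}\,\|\delta\eta_i\|$.

Equip the inputs with the norm $\|\eta\|_*^2:=\lambda\sum_i\lambda_i\|\eta_i\|^2$. Choose $K_0$ with $A+BK_0$ Hurwitz, and define $\widehat Z^0$ by $\widehat X^0_t=\exp(t(A+BK_0))\delta\xi$ and $\widehat v^0=K_0\widehat X^0$. Applying \eqref{cea} with $\widehat Z=\sum_{i=0}^r\widehat Z^i$, we obtain
\begin{equation}\label{half}
\|\delta Z\|_M\le\frac1{2L}\|\delta\eta\|_*+c\|\delta\xi\|_2,
\end{equation}
with $c$ independent of $T$ and $N$. Define $\Psi(\eta)_{i,t}:=\Phi_i(t,C_im_t)$, where $m$ is the flow given by Lemma~\ref{lem:cea}. By (A2),
\begin{equation}\label{psi}
\|\delta\Psi\|_*^2\le L^2\lambda\sum_i\lambda_i\|C_i\delta X\|^2\le L^2\|\delta Z\|_M^2.
\end{equation}
For fixed $\xi$, the map $\Psi$ is therefore a contraction. By Lemma~\ref{lem:MP}, its fixed points correspond exactly to the equilibria.

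For two equilibria, \eqref{half} and \eqref{psi} bound $\|\delta Z\|_M$ and $\|\delta\eta\|_*$ by a multiple of $\|\delta\xi\|_2$. It\^o's formula for $|\delta X_t|^2$ then gives \eqref{stab}.
\end{proof}

\begin{remark}
If the outputs are not nested, one can replace $C_i$ by the matrix with block rows $C_1,\dots,C_i$. Theorem~\ref{thm:suff} then gives a sufficient condition for each ordering of the channels.
\end{remark}

\section{Necessity of the Decoupling Condition}\label{sec:nec}

We fix one channel $(E,C)$, switch off the others, and assume that $(A,B)$ is controllable.

\subsection{Linear test games}

Let $M=\operatorname{diag}(Q,R)$ be a weight, $S\ge0$ a symmetric matrix and $\varepsilon>0$. A \emph{test game of strength $L$} for $(M,S,\varepsilon)$ is a game \eqref{MFG}, on any horizon, with $\psi=0$ and
\begin{gather*}
\varphi(t,\mu)=\Delta(t)\bar\mu,\qquad f^a=\tfrac12|x|_Q^2+\tfrac12|v|_R^2+x^\top(\Gamma(t)\bar m)^a,\qquad g^a=\tfrac12x^\top Sx+x^\top(\Gamma_g\bar m)^a,
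\end{gather*}
where $|\Delta(t)|\le L$ and $|\Gamma(t)|,|\Gamma_g|\le\varepsilon$. There is no common noise and $\xi$ is centered. Otherwise $\sigma$ and $\xi$ are arbitrary.

The optimal process of the problem without any interaction has mean zero, so it is an equilibrium. Each player's problem is convex, and the forward-backward system of its maximum principle is affine. Put $G:=BR^{-1}B^\top$. We can then add to this equilibrium any deterministic solution of
\begin{equation}\label{BVP}
\left\{\begin{aligned}
&\dot x=Ax-Gp+E\Delta(t)Cx,&&x(0)=0,\\
&\dot p=-(Q+\Gamma(t))x-A^\top p,&&p(T)=(S+\Gamma_g)x(T),
\end{aligned}\right.
\end{equation}
with $v=-R^{-1}B^\top p$. \emph{If \eqref{BVP} has a nonzero solution, the test game therefore has infinitely many equilibria.}

A pair of populations can be written as one complex population, $x^1+\ii x^2$. A complex matrix then acts as a real matrix of the same norm. So we may use complex $\Delta,\Gamma,\Gamma_g$ at the price of doubling $N$.

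Define the Hamiltonian matrix and its transfer function by
\[
H:=\begin{pmatrix}A&-G\\-Q&-A^\top\end{pmatrix},\qquad\Theta(s):=(I,0)\,(sI-H)^{-1}\binom I0.
\]
We use the following standard facts of linear-quadratic control \cite{KS}. The matrix $H$ has no imaginary eigenvalue, and its spectrum is invariant under $s\mapsto-\bar s$. Its stable subspace is a graph $\{p=\Pi x\}$, and $A_c:=A-G\Pi$ is Hurwitz. At each fixed time, the solution $\Pi_T(t)$ of the control Riccati equation with $\Pi_T(T)=S$ tends to $\Pi$ as $T\to\infty$. Finally, the solution of
\begin{equation}\label{ric}
\dot\Xi=A\Xi+\Xi A^\top+G-\Xi Q\Xi,\qquad\Xi(0)=0,
\end{equation}
exists and is positive definite for all $t>0$.

\subsection{A converse small gain theorem}

\begin{theorem}\label{thm:converse}
Let $(A,B)$ be controllable and put $\kappa_n:=2(1+128n)^{4n}$. Let $(M,S,\varepsilon)$ be arbitrary. If
\begin{equation}\label{gain}
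L\,\sup_{\omega\in\br}|C\Theta(\ii\omega)E|>\kappa_n,
\end{equation}
then some test game of strength $L$ with two populations has infinitely many equilibria.
\end{theorem}

The use of harmonic functions to locate zeros of exponential sums goes back to Sokal's proof \cite{So} of the Beraha--Kahane--Weiss theorem. The passage from harmonicity to a spectral gap has a counterpart for cocycles in \cite{AJS}.

\begin{proof}
Choose $\omega_0\in\br$ and complex unit vectors $e,c$ such that the scalar function $\vartheta(s):=c^*C\Theta(s)Ee$ satisfies $L\gamma>\kappa_n$, where $\gamma:=|\vartheta(\ii\omega_0)|$. For $\theta$ in the disc $\mathbb D:=\{|\theta|<L\}$, let $H_\theta$ be obtained from $H$ by adding $\theta Eec^*C$ to its upper left block. This perturbation has rank one, so
\begin{equation}\label{char}
\det(sI-H_\theta)=\chi(s)\big(1-\theta\vartheta(s)\big),\qquad\chi(s):=\det(sI-H).
\end{equation}
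Suppose that \eqref{BVP} has only the zero solution for every test game of strength $L$ with one complex population. We derive a contradiction in three steps.

\emph{Step 1: moving the boundary conditions.} Let $\Xi_1$ be a complex matrix close to $\Xi(1)$. Put $\widetilde\Xi(t):=\Xi(t)+\phi(t)(\Xi_1-\Xi(1))$, where $\phi$ is a fixed smooth function that vanishes on $[0,\frac12]$ and has $\phi(1)=1$. Define
\[
\Gamma:=\widetilde\Xi^{-1}\Big(A\widetilde\Xi+\widetilde\Xi A^\top+G-\tfrac d{dt}\widetilde\Xi\Big)\widetilde\Xi^{-1}-Q\quad\text{on }[\tfrac12,1],
\]
and $\Gamma:=0$ elsewhere. Then $|\Gamma|\le\varepsilon$ if $\Xi_1$ is close enough to $\Xi(1)$, and $\widetilde\Xi$ solves \eqref{ric} with $Q+\Gamma$ in place of $Q$.

Take $\Delta=0$ on $[0,1]$ and $\Delta=\theta ec^*$ afterwards. The solutions of the differential equations in \eqref{BVP} with $x(0)=0$ satisfy $x=-\widetilde\Xi p$ on $[0,1]$. At time $1$ they therefore fill the subspace $\{x=-\Xi_1p\}$. Take $T=1+t$ and $\Gamma_g=S_1-S$. Our supposition gives
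\begin{equation}\label{det}
\mathsf D_t(\theta):=\det\left[(-S_1,I)\exp(tH_\theta)\binom{-\Xi_1}I\right]\ne0\qquad\text{for all }t>0,\ \theta\in\mathbb D,
\end{equation}
and for all complex $(\Xi_1,S_1)$ in a neighborhood of $(\Xi(1),S)$.

\emph{Step 2: a spectral gap for every $\theta$.} Let $\Lambda_j(\theta)$ be the sum of the $j$ largest real parts of eigenvalues of $H_\theta$, with $\Lambda_0=0$. It is the logarithm of the spectral radius of the $j$-th exterior power of $\exp(H_\theta)$. Hence it is continuous and subharmonic in $\theta$.

By the Cauchy--Binet formula, $\mathsf D_t(\theta)=\ell\big(\exp(tH_\theta^{[n]})\mathsf w\big)$. Here $H_\theta^{[n]}$ is the generator induced on $\bigwedge^n\bc^{2n}$, $\mathsf w$ is the wedge product of the columns of $\binom{-\Xi_1}I$, and $\ell$ is that of the rows of $(-S_1,I)$. Let $P_\theta$ be the Riesz projection of $H_\theta^{[n]}$ at an eigenvalue with the maximal real part $\Lambda_n(\theta)$. As $\Xi_1$ and $S_1$ vary, the vectors $\mathsf w$ span $\bigwedge^n\bc^{2n}$ and the forms $\ell$ span its dual. So $\ell(P_\theta\mathsf w)$ is a nonzero polynomial in $(\Xi_1,S_1)$. We fix $(\Xi_1,S_1)$, in the neighborhood of Step 1, such that it does not vanish for any $\theta$ in a countable dense set $\mathbb D_0\subset\mathbb D$ containing $0$.

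By \eqref{det}, the functions $u_t:=t^{-1}\log|\mathsf D_t|$ are harmonic on $\mathbb D$. They are uniformly bounded above for $t\ge1$. Since $\mathsf D_t(\theta)$ is an exponential polynomial in $t$, our choice gives
\begin{equation}\label{limsup}
\limsup_{t\to\infty}u_t(\theta)=\Lambda_n(\theta),\qquad\theta\in\mathbb D_0.
\end{equation}
For $\theta$ near $0$, the matrix $H_\theta$ has $n$ eigenvalues in each open half-plane. The leading eigenvalue of $H^{[n]}_\theta$ is then simple and strictly dominant, and $\ell(P_\theta\mathsf w)\ne0$ by continuity. Thus $u_t\to\Lambda_n$ near $0$. By Harnack's compactness theorem and unique continuation, $u_t$ converges on all of $\mathbb D$ to a harmonic function. By \eqref{limsup} and continuity, this function is $\Lambda_n$.

It follows that $2\Lambda_n-\Lambda_{n-1}-\Lambda_{n+1}$ is superharmonic. This function is the gap between the $n$-th and the $(n+1)$-th largest real parts. It is nonnegative, and positive at $0$, so it is positive on $\mathbb D$ by the minimum principle. For each $\theta\in\mathbb D$, a vertical line depending continuously on $\theta$ thus separates the spectrum of $H_\theta$ into $n$ \emph{left} and $n$ \emph{right} eigenvalues.

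\emph{Step 3: the gap contradicts \eqref{gain}.} Let $\Omega_0\subset\Omega$ be the connected components containing $\ii\omega_0$ of the sets $\{|\vartheta|>\gamma/2\}$ and $\{|\vartheta|>1/L\}$, poles included. By \eqref{char}, each $s\in\Omega$ is an eigenvalue of $H_{\theta(s)}$, where $\theta(s):=1/\vartheta(s)\in\mathbb D$. By continuity, these eigenvalues are all left or all right.

Since $\vartheta$ vanishes at infinity, $\Omega_0$ is bounded. By the maximum principle it contains a pole $s_1$ of $\vartheta$. Suppose that $\re s_1=-\alpha<0$; the other case is the same with left and right exchanged. As $\theta(s_1)=0$, all points of $\Omega$ are left eigenvalues. The mirror point $s_2:=-\bar s_1=s_1+2\alpha$ is a right eigenvalue of $H_0=H$.

We now surround $s_2$ by a circle contained in $\Omega$. The polynomials $\chi$ and $\chi\vartheta$ have together at most $4n-1$ roots. We can choose $\rho\in[\alpha/2,\alpha]$, $\rho'\in[3\alpha,4\alpha]$ and $y\in[-\alpha/4,\alpha/4]$ such that the connected set
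\[
\mathcal C:=\{|s-s_1|=\rho\}\cup\{|s-s_1|=\rho'\}\cup\{\operatorname{Im}(s-s_1)=y,\ |s-s_1|\le\rho'\}
\]
has distance at least $\alpha/(16n)$ from all these roots. Indeed, each root excludes an interval of length $\alpha/(8n)$ for each parameter, and the total excluded length is less than $\alpha/2$. The diameter of $\mathcal C$ is at most $8\alpha$. So, for $s,s'\in\mathcal C$ and each root $\zeta$, we have $|s-\zeta|\le(1+128n)|s'-\zeta|$.

The small circle meets $\Omega_0$, because $\Omega_0$ is connected and contains both $s_1$ and $\ii\omega_0$. Factoring $\vartheta$, we conclude that
\[
|\vartheta|\ge\frac\gamma2(1+128n)^{-4n}=\frac\gamma{\kappa_n}>\frac1L\qquad\text{on }\mathcal C.
\]
Hence $\mathcal C\subset\Omega$.

If a point $s$ of the large circle is an eigenvalue of $H_\theta$, then $\theta=\theta(s)$, because $\chi(s)\ne0$. So $s$ is a left eigenvalue. Right eigenvalues therefore never meet this circle. Their number inside it is constant on $\mathbb D$, and it is positive because of $s_2$. But the rightmost point $s$ of the circle is a left eigenvalue of $H_{\theta(s)}$, and it lies strictly to the right of every interior point. This is a contradiction.
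\end{proof}

\begin{remark}
Theorem~\ref{thm:converse} is false for one population. If $n=N=1$ and $\varepsilon<\min(Q,S)$, a nonzero solution of the differential equations in \eqref{BVP} with $x(0)=0$ satisfies $xp<0$ for $t>0$, whatever $\Delta$ is. So it cannot meet the terminal condition; compare \cite{BSYY}.
\end{remark}

\subsection{Unstable zeros and the main theorem}

\begin{theorem}\label{thm:nec}
Let $(A,B)$ be controllable, and suppose that $(E,C)$ violates Condition~\ref{cond:D}. Then there is $L_0$, depending only on $(A,B,C,E)$, such that for every $(M,S,\varepsilon)$ some test game of strength $L_0$ with at most $2n$ populations has infinitely many equilibria. If Condition~\ref{cond:D}(i) fails, two populations suffice.
\end{theorem}

\begin{proof}
Suppose that (i) fails at $\ii\omega$. For some unit vector $e$, the affine space
\[
\{Cx:\ (\ii\omega I-A)x-Bv=Ee\ \text{ for some }v\}
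\]
has positive distance from $0$. This distance does not depend on $M$, and the space contains $C\Theta(\ii\omega)Ee$. Theorem~\ref{thm:converse} gives the assertion.

Now suppose that (i) holds and (ii) fails, and that there is no such $L_0$. Then for each integer $k$ there is a triple $(M,S,\varepsilon)$ for which \eqref{BVP} has only the zero solution, for all test games of strength $k$ with $N\le2n$. All objects built from this triple depend on $k$, which we omit from the notation. By Theorem~\ref{thm:converse},
\begin{equation}\label{small}
\sup_\omega|C\Theta(\ii\omega)E|\le\kappa_n/k.
\end{equation}
We shall construct a nonzero solution of \eqref{BVP} at a strength that stays bounded as $k\to\infty$. Take $s_0,e,\pi$ from Lemma~\ref{lem:obs}. The constants $c,c_2$ below do not depend on $k$.

\emph{Step 1: the response to an input on $[0,1]$.} Let $\mathsf t$ be the kernel on $\br$ whose Fourier transform is $\Theta(\ii\omega)$. For $u\in L^1(0,1;\bc)$, extended by zero, consider
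\begin{equation}\label{forced}
\frac d{dt}\binom xp=H\binom xp+\binom{Eeu}0.
\end{equation}
Its solution that decays at $\pm\infty$ has first component $x^\circ=\mathsf t*(Eeu)$. The solution with $x(0)=0$ that decays at $+\infty$ has $x(t)=x^\circ(t)-\exp(tA_c)x^\circ(0)$. Thus
\begin{equation}\label{kernel}
Cx(t)=\int_0^1\big[h(t-\tau)+F(t,\tau)\big]u(\tau)d\tau,\qquad h:=C\mathsf tEe,\quad F(t,\tau):=-C\exp(tA_c)\mathsf t(-\tau)Ee.
\end{equation}

We claim that $\|h\|_{L^1(\br)}\to0$, by an argument from \cite{GCP}. The operators on $L^2(0,\infty)$ with kernels $h(\pm(t+\tau))$ have rank at most $n$. Up to a reflection, they are compressions of convolution by $h$, so their norms are at most $|e|\kappa_n/k$ by \eqref{small}. Put $t=\tau$ in their singular value decompositions and use the Cauchy--Schwarz inequality. This gives $\int_0^\infty|h(\pm2t)|dt\le n|e|\kappa_n/k$, which proves the claim.

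\emph{Step 2: the initial layer $F$ is not small.} We use an extrapolation estimate of Tur\'an type. Let $y(t)=C\exp(tA_c)x_0$. By the Cayley--Hamilton theorem, the sequence $y(t+j/n)$, $j\ge0$, satisfies a scalar linear recurrence of order $n$ whose characteristic roots lie in the unit disc. The norm of its companion matrix is bounded in terms of $n$. By Schur triangularization, the $j$-th power of that matrix has norm at most $c(1+j)^{n-1}$. Integrating over $t\in[0,1/n]$, we get
\begin{equation}\label{turan}
\int_{j/n}^{(j+1)/n}|y(t)|dt\le c(1+j)^{n-1}\int_0^1|y(t)|dt.
\end{equation}
Insert \eqref{kernel} into \eqref{obs}. Since $u$ is arbitrary, for almost every $\tau\in(0,1)$,
\[
\exp(-s_0\tau)=\int_0^\infty\exp(-s_0t)\,\pi(t)^\top\big[h(t-\tau)+F(t,\tau)\big]dt.
\]
We apply \eqref{turan} to $F(\cdot,\tau)$ and use $\re s_0>0$ and $\|h\|_{L^1}\to0$. For large $k$, this gives
\begin{equation}\label{rho}
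\varrho(\tau):=\int_0^1|F(t,\tau)|dt\ge c_2>0\qquad\text{for almost every }\tau\in(0,1).
\end{equation}

\emph{Step 3: a loop of finite rank operators.} In Steps 3 and 4, norms of functions are those of $L^1(0,1)$. The functions $F(\cdot,\tau)$ lie in the space $\mathcal Y:=\{C\exp(\cdot A_c)x_0:\ x_0\in\bc^n\}$, which has dimension between $1$ and $n$. Choose an Auerbach basis of $\mathcal Y$, that is, a basis of unit vectors whose coordinate functionals $\ell_\nu$ have norm one. For a measurable row vector $b(\tau)$ with $|b|\le1$, set
\[
\mathcal F_by:=\int_0^1\frac{F(\cdot,\tau)}{\varrho(\tau)}\,b(\tau)y(\tau)d\tau.
\]
This operator on $L^1(0,1)$ has norm at most one, and its range lies in $\mathcal Y$. Since $\sum_\nu|\ell_\nu(F(\cdot,\tau))|\ge\varrho(\tau)$, for each $y$ there is $\nu$ with
\[
\int_0^1\frac{|\ell_\nu(F(\cdot,\tau))|}{\varrho(\tau)}|y(\tau)|d\tau\ge\frac{\|y\|}n.
\]
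We can choose $b$ so that the left side equals $\ell_\nu(\mathcal F_by)$. Then $\|\mathcal F_by\|\ge\|y\|/n$.

Starting from a unit vector $y_0\in\mathcal Y$, we thus find $b_0,\dots,b_{n-1}$ such that the vectors $y_{j+1}:=\mathcal F_{b_j}y_j$ satisfy $n^{-j}\le\|y_j\|\le1$. Pass to a subsequence in $k$ along which $\dim\mathcal Y$ is constant, and the coordinates of the $y_j$ and the matrices of the $\mathcal F_{b_j}|_{\mathcal Y}$ converge. The $n+1$ limit vectors $y_j^\infty$ are nonzero and linearly dependent. So there are $j_0<n$ and numbers $\alpha_j$, independent of $k$, with $y^\infty_{j_0}=\sum_{j>j_0}\alpha_jy_j^\infty$. Put
\[
\mathcal G_0:=\sum_{j=j_0+1}^n\alpha_j\,\mathcal F_{b_{j-1}}\cdots\mathcal F_{b_{j_0}}.
\]
The matrix of $\mathcal G_0|_{\mathcal Y}$ converges to a matrix with eigenvalue $1$. Fix a circle around $1$, of radius less than $\frac12$, that avoids the spectrum of this limit. The identity
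\[
(\zeta-\mathcal G_0)^{-1}=\zeta^{-1}\big[I+(\zeta-\mathcal G_0|_{\mathcal Y})^{-1}\mathcal G_0\big]
\]
shows that the resolvent of $\mathcal G_0$ is bounded on the circle, uniformly for large $k$. The corresponding Riesz projection has finite nonzero rank.

\emph{Step 4: closing the loop.} For $T>1$, let $\mathcal K_by$ be the restriction of $Cx$ to $[0,1]$, where $(x,p)$ solves \eqref{forced} with $u=by/\varrho$, $x(0)=0$ and $p(T)=Sx(T)$. On $[0,1]$, the terminal condition amounts to $p(1)=\Pi_T(1)x(1)$, whereas \eqref{kernel} corresponds to $p(1)=\Pi x(1)$. We know that $\Pi_T(1)\to\Pi$. So we can choose $T=T(k)$ such that, for $0\le j<n$,
\[
\|\mathcal K_{b_j}-\mathcal F_{b_j}\|\le\|h\|_{L^1(\br)}/c_2+1/k\longrightarrow0.
\]
Define $\mathcal G$ like $\mathcal G_0$, with $\mathcal K$ in place of $\mathcal F$. Then $\|\mathcal G-\mathcal G_0\|\to0$, so for large $k$ the two Riesz projections have the same rank. Hence $\mathcal Gy=\zeta y$ for some $y\ne0$ and some $\zeta$ with $|\zeta-1|<\frac12$.

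For $j_0<j\le n$, let $(x_j,p_j)$ be the solution of \eqref{forced} that defines $Cx_j=\mathcal K_{b_{j-1}}\cdots\mathcal K_{b_{j_0}}y$. Its input $u_j$ vanishes after time $1$, and on $[0,1]$ we have
\[
u_{j_0+1}=\frac{b_{j_0}}{\zeta\varrho}\sum_{j>j_0}\alpha_jCx_j,\qquad u_j=\frac{b_{j-1}}\varrho\,Cx_{j-1}\quad(j>j_0+1).
\]
So $(x_j,p_j)_j$ is a nonzero solution of \eqref{BVP} with $n-j_0\le n$ complex populations and $\Gamma=\Gamma_g=0$. By \eqref{rho}, the strength is at most $|e|c_2^{-1}(1+2\sum_j|\alpha_j|)$. This is less than $k$ for large $k$, a contradiction.
\end{proof}

\begin{definition}\label{def:comp}
The channels are \emph{compensable} if, for all $K\ge1$ and $L>0$, there is a weight $M$ with the following property. MFG \eqref{MFG} has a unique equilibrium for all $T$, $N$, $\xi$ and all data satisfying (A2), (A3) and Condition~\ref{cond:M}, with or without common noise.
\end{definition}

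\begin{theorem}\label{thm:main}
Under Assumption (A1), the channels are compensable if and only if each of them satisfies Condition~\ref{cond:D}.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. If a channel violates the condition, take $K=2$ and $L=L_0$, and let $M$ be any weight. Apply Theorem~\ref{thm:nec} with $S=0$ and with $\varepsilon\le L_0$ so small that $M\ge4\varepsilon I$. The resulting test game satisfies (A2), (A3) and, by Remark~\ref{rk:M}, Condition~\ref{cond:M}. It has infinitely many equilibria.
\end{proof}

\section{Some Particular Structures}\label{sec:ex}

\subsection{Matched, triangular and minimum phase interactions}

In suitable coordinates $x=(x_1,\dots,x_k)$, every controllable pair has the staircase form
\[
\dot x_i=\sum_{j\le i}A_{ij}x_j+A_{i,i+1}x_{i+1},\qquad1\le i\le k,\qquad x_{k+1}:=v,
\]
in which every block $A_{i,i+1}$ is surjective.

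\begin{corollary}\label{cor}
Let $(A,B)$ be controllable.
\begin{enumerate}
\item[(i)] A channel $(E,I)$, which reads the whole law, is compensable if and only if $\operatorname{ran}E\subseteq\operatorname{ran}B$. For $E=I$ this is \eqref{fullrank}.
\item[(ii)] In the staircase form, let the equation for $x_i$ receive an arbitrary interaction depending on the law of $(x_1,\dots,x_{l(i)})$. These channels are compensable if and only if $l(i)\le i$ for every $i$.
\item[(iii)] If $C$ is surjective, the channel $(I,C)$ is compensable if and only if $\Sigma(s)$ has full row rank for all $\re s\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), equation \eqref{pencil} for $Y=\binom UV$ reduces to $U=0$ and $BV=-E$.

In (ii), the outputs are nested once the channels are ordered by $l(i)$. If $l(i)\le i$, take $U_1=\dots=U_i=0$ and solve the remaining rows one after another, using the surjectivity of the blocks. This gives a polynomial solution of \eqref{pencil}. If $l(i)>i$, then $U_1,\dots,U_{i+1}$ must vanish, and the $i$-th row reads $0=I$.

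In (iii), full row rank gives Condition~\ref{cond:D} by the Smith form. Conversely, Condition~\ref{cond:D} makes \eqref{pencil} solvable at every $s$ with $\re s\ge0$. A left null vector $(\zeta^*,c^*)$ of $\Sigma(s)$ then has $\zeta=0$, hence $c^*C=0$ and $c=0$.
\end{proof}

\begin{remark}
Consider scalar players who control their acceleration: $\dot x_1=x_2$ and $\dot x_2=v$. By (ii), convexity compensates any Lipschitz interaction in the velocity equation, together with any Lipschitz interaction through the law of the positions in the position equation.

For an interaction that acts on both equations through the law of $x_1+\kappa x_2$, we have $\det\Sigma(s)=1+\kappa s$. By (iii), it is compensable exactly when $\kappa\ge0$. So extrapolating the positions forward in time is harmless, while extrapolating them backward is not.

The unequal weights in \eqref{weights} matter. The channel $E=(1,0)^\top$, $C=(1,0)$ is compensable. But $Q=\lambda I$ and $R=1$ give $|C\Theta(\ii)E|=(\lambda+1)/(2\lambda+1)>\frac12$. By Theorem~\ref{thm:converse}, no value of $\lambda$ compensates interactions of strength $2\kappa_2$.
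\end{remark}

\subsection{The case of a single population}

We do not know whether one population is always enough in Theorem~\ref{thm:nec}. It is enough for unrestricted interactions and the isotropic convexity used in \cite{BHTY}, even on a bounded horizon.

\begin{theorem}\label{thm:one}
Let $(A,B)$ be controllable with $\operatorname{rank}B<n$. There is a real matrix $\Delta$ with the following property. For every $\lambda\ge1$, the test game with $N=1$, $E=C=I$ and
\[
\varphi(m)=\Delta\bar m,\qquad f=\tfrac12\big(\lambda|x|^2+|v|^2\big),\qquad g=0
\]
has infinitely many equilibria for some $T\in(0,1)$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $\operatorname{ran}B$, and put $J:=P-\kappa(I-P)$ with $\kappa>0$. For $v\in L^2(0,1;\br^d)$, let $\dot y=Ay+Bv$ with $y(0)=0$, and set
\[
q_T(v):=\int_0^1|v|^2dt+\lambda\int_0^Ty^\top Jy\,dt.
\]
By controllability, $(I-P)y\not\equiv0$ for some $v$. So we can fix $\kappa$ such that $q_1$ takes a negative value for $\lambda=1$, and hence for all $\lambda\ge1$.

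The operator of $q_T$ is the identity plus a compact self-adjoint operator, which is norm continuous in $T$ and vanishes at $T=0$. It therefore has a nonzero null vector $v$ for some $T\in(0,1)$. This vector vanishes after $T$. On $[0,T]$ it satisfies $v=-B^\top p$, where $\dot p=-\lambda Jy-A^\top p$ and $p(T)=0$. Since $JB=B$, the pair $(Jy,p)$ is a nonzero solution of \eqref{BVP} with $\Delta:=JAJ^{-1}-A$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ARY} S. Ahuja, W. Ren and T.-W. Yang. Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise. \emph{Stochastic Process. Appl.} 129 (2019).

\bibitem{AJS} A. Avila, S. Jitomirskaya and C. Sadel. Complex one-frequency cocycles. \emph{J. Eur. Math. Soc.} 16 (2014).

\bibitem{BF} M. Bardi and M. Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. arXiv:1707.00628.

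\bibitem{BHTY} A. Bensoussan, Z. Huang, S. Tang and S. C. P. Yam. On mean field monotonicity conditions from control theoretical perspective. arXiv:2412.05189.

\bibitem{BHTY2} A. Bensoussan, Z. Huang, S. Tang and S. C. P. Yam. Second order fully nonlinear mean field games with degenerate diffusions. arXiv:2503.16869.

\bibitem{BSYY} A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung. Linear-quadratic mean field games. \emph{J. Optim. Theory Appl.} 169 (2016).

\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I, II}. Springer, 2018.

\bibitem{GMMZ} W. Gangbo, A. R. M\'esz\'aros, C. Mou and J. Zhang. Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity. \emph{Ann. Probab.} 50 (2022).

\bibitem{GCP} K. Glover, R. F. Curtain and J. R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. \emph{SIAM J. Control Optim.} 26 (1988).

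\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros. On monotonicity conditions for mean field games. arXiv:2210.02281.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem{HZ} M. Huang and M. Zhou. Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach. \emph{IEEE Trans. Automat. Control} 65 (2020).

\bibitem{JT} J. Jackson and L. Tangpi. Quantitative convergence for displacement monotone mean field games with controlled volatility. arXiv:2304.04543.

\bibitem{KS} H. Kwakernaak and R. Sivan. \emph{Linear Optimal Control Systems}. Wiley, 1972.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007).

\bibitem{Sch} C. Scherer. $H_\infty$-control by state-feedback for plants with zeros on the imaginary axis. \emph{SIAM J. Control Optim.} 30 (1992).

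\bibitem{So} A. D. Sokal. Chromatic roots are dense in the whole complex plane. \emph{Combin. Probab. Comput.} 13 (2004).

\bibitem{WW} S. Weiland and J. C. Willems. Almost disturbance decoupling with internal stability. \emph{IEEE Trans. Automat. Control} 34 (1989).

\bibitem{Wi} J. C. Willems. Almost invariant subspaces: an approach to high gain feedback design. Part I. \emph{IEEE Trans. Automat. Control} 26 (1981).

\end{thebibliography}
\end{document}
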